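\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newcommand{\T}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title{From One Invariant Cone to Condensation:\\ A Short Analysis of Early Transformer Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Transformer is trained from small weights, the columns of its value matrix tend to line up with a direction determined by the data. Chen and Luo proved this condensation for the leading-order training dynamics under a sign condition, using a chain of angle estimates and two-sided bounds on the blow-up rate. We give a proof with a single step: the sign condition places finitely many vectors in a convex cone that they cannot leave. The proof uses half of the condition and needs no angle estimate or blow-up rate. We also replace the case analysis in their blow-up theorem by one inequality. A separate short argument shows that, under Gaussian initialization, the sign condition is eventually met with probability one. Condensation therefore holds almost surely with no further assumption.
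\end{abstract}

\section{Introduction}

Neural networks trained from small weights often \emph{condense}: the input weights of many neurons come to point in a few common directions \cite{Luo21,Zhou22}. Chen and Luo \cite{CL25} studied this effect in a one-layer Transformer and described two stages of training. First the value and feed-forward weights follow the gradient of a cubic energy, and the value matrix condenses. Then the key and query matrices follow a linear system and approach low rank after normalization.

Their central result is the condensation theorem \cite[Theorem 2]{CL25}. Its difficulty is that divergence of the weight norm is not enough: \emph{every} column of the value matrix must diverge. Their proof passes through five propositions and a corollary, and ends with a summation over infinitely many time intervals. Is there a direct reason why no column is left behind?

There is one. After a change of signs, each of the vectors in their hypothesis has positive entries, and its velocity is a nonnegative combination of the same vectors. These vectors therefore stay in a cone on which all coordinates are comparable, so the coordinates diverge together. Our contributions are the following.

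\begin{enumerate}[leftmargin=*]
\item \textbf{Blow-up from one inequality.} The derivative of the energy dominates the absolute value of a conserved quantity. This shortens the proof of the blow-up theorem (Theorem~\ref{thm:blow}).
\item \textbf{Condensation from one cone.} Our main contribution is a direct proof of the condensation theorem, with a weaker hypothesis and a quantitative conclusion (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}, and it uses only the elementary facts in Section~\ref{sec:form}.
\item \textbf{Removal of the assumption.} The sign condition is almost surely met before blow-up. The half that we use is also necessary for condensation at blow-up, unless some column starts out aligned (Theorem~\ref{thm:generic}). This addresses the question of necessity raised in \cite[Section 4.3]{CL25}.
\end{enumerate}

\section{Related Works}

\textbf{Condensation under small initialization.}
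The condensed regime was described in \cite{Luo21,Zhou22}. The cubic system below was analyzed for three-layer networks in \cite{CL24} and, by the same method, for Transformers in \cite{CL25}. We know of no other proof of the condensation theorem for this system. The version in \cite{CLXL26} concerns a model whose leading-order dynamics is linear. From \cite{CL24,CL25} we take the inequality $\dot E\ge3|E|^{4/3}$ and the identity behind our conserved quantity $H$. Those papers also show, as their first step, that the sign condition persists in time. Our observation is that persistence holds for a narrower cone than the positive orthant, which makes the later steps unnecessary. First-exit arguments for cones are classical in the theory of monotone systems \cite{Smith95}.

\medskip\noindent
\textbf{Alignment and directional convergence.}
The conservation laws linking adjacent layers appear in \cite{ACH18,DHL18}. Ji and Telgarsky \cite{JT19} used them to show that diverging layers of a linear network become rank one and aligned. We use that idea in Proposition~\ref{prop:limit}. Kumar and Haupt \cite{KH25} proved convergence of the normalized parameter vector for a large class of homogeneous flows, including ours, through a Kurdyka--\L{}ojasiewicz inequality. Such convergence does not by itself give condensation of every column, since the limit may have zero coordinates. Everything that we borrow from these works is proved again below.

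\section{Preliminaries}

\subsection{Basic Notations}
The model width is $d$, and the indices $i,j,k$ run over $\{1,\dots,d\}$. Vectors are columns. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. A solution is considered on its maximal interval $[0,T^*)$. We use the standard continuation theorem: for a smooth vector field on Euclidean space, $T^*<\infty$ implies that the norm of the solution tends to infinity as $t\to T^*$.

\subsection{Condensation}
We use the columnwise form of \cite[Definition 1]{CL25}, which is the form established there.

\begin{defi}[Condensation]
A matrix with columns $w_k(t)$ \emph{condenses} to a unit vector $v$ if, for every $k$, the cosine $\langle w_k/\|w_k\|,v\rangle$ tends to $1$ or to $-1$ as $t\to T^*$.
\end{defi}

\section{Theoretical Results}

\subsection{Problem Formulation}\label{sec:form}
The model of \cite{CL25} has a value matrix $W_V\in\R^{d\times d}$ and feed-forward weights $W^{[1]}\in\R^{d\times d}$ and $W^{[2]}\in\R^d$. To leading order, the data enter only through a unit vector $v$, the normalized label-weighted sum of the input tokens. Set
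\[
a=W_V^\T v,\qquad B=W^{[1]},\qquad c=W^{[2]},\qquad E=a^\T Bc .
\]
The \emph{effective dynamics}, which is the subject of Theorems 1 and 2 of \cite{CL25}, is gradient ascent on $E$. Explicitly, $\dot W_V=v(Bc)^\T$ and
\begin{equation}\label{eq:flow}
\dot a=Bc,\qquad \dot B=ac^\T,\qquad \dot c=B^\T a .
\end{equation}
\emph{Gaussian initialization} means that the entries of $W_V,B,c$ are independent centered Gaussians with a common positive variance. The same is then true of $a,B,c$.

Three facts follow directly from the equations.

\medskip\noindent
\textbf{Columns.} Column $k$ of $W_V$ moves only along $v$, so $w_k=a_kv+z_k$ with a constant vector $z_k\perp v$. Hence
\begin{equation}\label{eq:cos}
\Big\langle \frac{w_k}{\|w_k\|},v\Big\rangle=\frac{a_k}{\sqrt{a_k^2+\|z_k\|^2}} .
\end{equation}
Thus $W_V$ condenses to $v$ if every $|a_k|$ tends to infinity. The converse holds if every $z_k$ is nonzero.

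\medskip\noindent
\textbf{Norms.} Each of $\|a\|^2$, $\|B\|^2$ and $\|c\|^2$ has derivative $2E$, so they differ by constants. By the continuation theorem,
\begin{equation}\label{eq:escape}
T^*<\infty\quad\Longrightarrow\quad \|a\|\to\infty,\qquad \|B\|/\|a\|\to1,\qquad \|c\|/\|a\|\to1 .
\end{equation}

\noindent
\textbf{Symmetries.} If $(a,B,c)$ solves \eqref{eq:flow}, then so do $(c,B^\T,a)$ and $(Ra,RB,c)$, for any fixed orthogonal matrix $R$.

\subsection{Blow Up Dynamics}
Define
\[
\Delta=\|a\|^2-\|c\|^2,\qquad
H=\|Bc\|^2-\|B^\T a\|^2+\Delta\min\{\|a\|^2,\|c\|^2\}.
\]
In \cite[Definition 4]{CL25}, an initialization is called \emph{non-degenerate} when $\Delta\ne0$ and $H\ne0$. The next statement contains \cite[Theorem 1]{CL25}.

\begin{thm}[Blow-up]\label{thm:blow}
Gaussian initialization is almost surely non-degenerate. If $H(0)\neq0$, or if $E$ is positive at some time, then $T^*<\infty$. Whenever $T^*<\infty$, we have $E(t)\to+\infty$ as $t\to T^*$.
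\end{thm}

\noindent\textbf{Proof sketch.}
The quantity $H$ is conserved and $\dot E\ge|H|$, so the energy becomes positive. Then $\dot E\ge3E^{4/3}$ forces blow-up. The full proof is in Appendix~\ref{app:blow}.

\subsection{Condensation Dynamics}
In our notation, the hypothesis of Chen and Luo has two symmetric halves.

\begin{assump}[Condensation condition]\label{ass}
At some time $t_0\in[0,T^*)$, for all $i$ and $j$,
\begin{align}
a_i(Bc)_i&>0, & a_ia_j(BB^\T)_{ij}&>0, \label{eq:Ca}\\
c_i(B^\T a)_i&>0, & c_ic_j(B^\T B)_{ij}&>0. \label{eq:Cc}
\end{align}
\end{assump}

This is the condition stated in \cite{CL24} and used in the proofs of \cite{CL25}. The displayed assumption in \cite{CL25} has columns of $B$ in place of rows in the second inequality of \eqref{eq:Ca}, evidently a misprint. Appendix~\ref{app:print} treats that reading as well.

Our main theorem contains \cite[Theorem 2]{CL25}. It holds for arbitrary initial data and does not use \eqref{eq:Cc}.

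\begin{thm}[Condensation]\label{thm:main}
Suppose that \eqref{eq:Ca} holds at time $t_0$. Then $\|a(t)\|\to\infty$ as $t\to T^*$, and there is $\kappa>0$ such that
\begin{equation}\label{eq:comparable}
|a_k(t)|>\kappa\|a(t)\|\qquad\text{for all $k$ and all $t\in[t_0,T^*)$.}
\end{equation}
In particular, $W_V$ condenses to $v$.
\end{thm}

\noindent\textbf{Proof sketch.}
After a change of signs, \eqref{eq:Ca} puts $a$, $Bc$ and the columns of $BB^\T$ in a cone $\{x:\min_kx_k>\kappa\|x\|\}$. Their derivatives are nonnegative combinations of the same vectors, so none of them can be the first to leave. The full proof is in Appendix~\ref{app:main}.

\medskip
The next theorem goes beyond \cite{CL25} and is not needed for Theorem~\ref{thm:main}.

\begin{thm}[Genericity and necessity]\label{thm:generic}
\leavevmode
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Under Gaussian initialization, almost surely \eqref{eq:Ca} and \eqref{eq:Cc} hold at all times sufficiently close to $T^*$. Hence $W_V$ almost surely condenses to $v$.
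\item Suppose that $T^*<\infty$ and that no column of $W_V(0)$ is a multiple of $v$. Then $W_V$ condenses to $v$ if and only if \eqref{eq:Ca} holds at some time.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof sketch.}
The directions of $a$ and $c$ move with bounded speed near $T^*$, so they converge. The sign conditions eventually hold if the limits have no zero coordinate. By rotational symmetry, this has probability one. A zero coordinate in the limiting direction of $a$ gives a bounded column, which yields necessity. The full proof is in Appendix~\ref{app:generic}.

\subsection{Key-Query Dynamics}
The second stage in \cite{CL25} is the linear system $\dot W_Q=FW_K$, $\dot W_K=F^\T W_Q$, with a constant matrix $F$. For completeness we include their rank-collapse result \cite[Theorem 3]{CL25}. Its proof is the usual spectral argument, and we claim no novelty for it.

\begin{thm}[Rank collapse]\label{thm:qk}
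Let the largest singular value $\sigma>0$ of $F$ have multiplicity $m$. Let $U,V\in\R^{d\times m}$ consist of corresponding orthonormal singular vectors, with $FV=\sigma U$. If $D=U^\T W_Q(0)+V^\T W_K(0)$ is nonzero, then as $t\to\infty$,
\[
W_Q/\|W_Q\|\to UD/\|D\|,\qquad W_K/\|W_K\|\to VD/\|D\| .
\]
Both limits have rank at most $m$, and rank one if $m=1$.
\end{thm}

The generic condition $D\ne0$ is implicit in \cite{CL25} and cannot be dropped. For $F=\operatorname{diag}(2,1,1)$ and $W_Q(0)=W_K(0)=\operatorname{diag}(0,1,1)$, the limits have rank two.

\section{Discussion}

\subsection{Conclusion}
Condensation in the effective dynamics follows from positivity. Once the sign condition holds, each coordinate of $a$ keeps at least a fixed share of the norm, however fast that norm grows. Under Gaussian initialization the sign condition is itself a consequence of the dynamics.

\subsection{Limitations}
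Like the theorems of \cite{CL25}, our results concern the leading-order systems. We do not bound their distance from the full training flow or justify the transition between the two stages. The constant $\kappa$ depends on the state at $t_0$, and we do not estimate how it or $t_0$ scales with the width.

\appendix
\section{Theory Details}

\subsection{Proof for Theorem \ref{thm:blow}}\label{app:blow}
\begin{proof}
At each point, $H$ equals one of the two polynomials obtained by replacing the minimum with $\|a\|^2$ or with $\|c\|^2$. These polynomials and $\Delta$ are nonzero, as one sees by setting $B=0$. Their zero sets have measure zero, which proves the first claim.

Put $p=Bc$ and $q=B^\T a$. Then $\dot p=\|c\|^2a+Bq$ and $\dot q=\|a\|^2c+B^\T p$. Since $\langle a,p\rangle=\langle c,q\rangle=E$,
\[
\ddt\big(\|p\|^2-\|q\|^2\big)=2E\|c\|^2-2E\|a\|^2=-2E\Delta .
\]
Now $\Delta$ is constant and $\min\{\|a\|^2,\|c\|^2\}$ has derivative $2E$, so $H$ is constant. Moreover,
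\begin{equation}\label{eq:energy}
\dot E=\|p\|^2+\|q\|^2+\|a\|^2\|c\|^2\ \ge\ \max\big\{|H|,\ 3|E|^{4/3}\big\}.
\end{equation}
The first bound follows from the triangle inequality and $|\Delta|\le\max\{\|a\|^2,\|c\|^2\}$. The second follows from the AM--GM inequality, because $\|a\|\|p\|\ge|E|$ and $\|c\|\|q\|\ge|E|$.

Suppose that $T^*=\infty$. If $H\ne0$, the first bound makes $E$ positive at some time. From any such time on, the second bound says that the positive function $E^{-1/3}$ has derivative at most $-1$, which is impossible. This proves the second claim.

Finally, let $T^*<\infty$. By \eqref{eq:escape}, $\|a(t)\|^2=\|a(0)\|^2+2\int_0^tE$ tends to infinity. Hence $E$ is unbounded above, and being nondecreasing it tends to $+\infty$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Changing the sign of $a_i$ together with row $i$ of $B$ preserves \eqref{eq:flow}, \eqref{eq:Ca} and every $|a_k|$. We may therefore assume that $a(t_0)$ has positive entries. Let $p=Bc$, and let $g_1,\dots,g_d$ be the columns of $BB^\T$. Condition \eqref{eq:Ca} now says that $a,p,g_1,\dots,g_d$ all have positive entries at $t_0$. For a small enough $\kappa>0$, these $d+2$ vectors then lie in the open cone
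\[
K=\{x\in\R^d:\ x_k>\kappa\|x\|\text{ for all }k\}.
\]
By \eqref{eq:flow}, we have $\dot p=\|c\|^2a+BB^\T a$ and $\ddt(BB^\T)=ap^\T+pa^\T$. That is,
\begin{equation}\label{eq:cone}
\dot a=p,\qquad \dot p=\|c\|^2a+\sum_ja_j\,g_j,\qquad \dot g_j=p_j\,a+a_j\,p .
\end{equation}

Suppose that there is a first time $t_1\in(t_0,T^*)$ at which one of the $d+2$ vectors, say $x$, is outside $K$. On $[t_0,t_1)$, equation \eqref{eq:cone} expresses $\dot x$ as a nonnegative combination of vectors in $K$, so $\dot x_k\ge\kappa\|\dot x\|$ by the triangle inequality. Hence, for every $k$,
\[
x_k(t_1)=x_k(t_0)+\int_{t_0}^{t_1}\dot x_k\,\mathrm{d}t
\ >\ \kappa\|x(t_0)\|+\kappa\int_{t_0}^{t_1}\|\dot x\|\,\mathrm{d}t\ \ge\ \kappa\|x(t_1)\| .
\]
Thus $x(t_1)\in K$, a contradiction. All the vectors stay in $K$, and \eqref{eq:comparable} follows.

If $T^*<\infty$, then $\|a\|\to\infty$ by \eqref{eq:escape}. If $T^*=\infty$, the same conclusion holds because $\dot p_k\ge0$ gives $\dot a_k\ge p_k(t_0)>0$. By \eqref{eq:comparable} every $|a_k|$ tends to infinity, and by \eqref{eq:cos} the matrix $W_V$ condenses to $v$.
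\end{proof}

In fact $T^*$ is finite here, by Theorem~\ref{thm:blow}, since $E(t_0)=\sum_ia_i(Bc)_i>0$.

\subsection{Proof for Theorem \ref{thm:generic}}\label{app:generic}
Write $r=\|a\|$. Limits and $O(\cdot)$ terms refer to $t\to T^*$, with constants depending on the solution.

\begin{prop}[Limiting directions]\label{prop:limit}
If $T^*<\infty$, there are unit vectors $\xi$ and $\eta$ such that
\[
a=r\xi+O(1),\qquad c/r\to\eta,\qquad B/r\to\xi\eta^\T,\qquad (T^*-t)\,r\to1 .
\]
\end{prop}

\begin{proof}
The matrix $M=BB^\T-aa^\T$ is constant by \eqref{eq:flow}. Near $T^*$, put $u=a/r$, $y=c/\|c\|$ and $P=I-uu^\T$. Since $Pa=0$, we have $\|PB\|^2=\operatorname{tr}(PMP)=O(1)$. Together with \eqref{eq:escape}, this gives
\[
\dot u=PBc/r=O(1).
\]
Hence $u=\xi+O(T^*-t)$ for some unit vector $\xi$. The same argument for $(c,B^\T,a)$ gives $y\to\eta$ and $B(I-yy^\T)=O(1)$. With $\beta=u^\T By=E/(r\|c\|)$, it follows that
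\[
B=\beta\,uy^\T+uu^\T B(I-yy^\T)+PB=\beta\,uy^\T+O(1).
\]
Near $T^*$ we have $\beta>0$ by Theorem~\ref{thm:blow}, so $\|B\|/r\to1$ forces $\beta/r\to1$. This proves the limits of $c/r$ and $B/r$. Finally, $1/r\to0$ and $\ddt(1/r)=-E/r^3\to-1$. Thus $(T^*-t)r\to1$, and $a-r\xi=r\,O(T^*-t)=O(1)$.
\end{proof}

The proposition also describes the rows of $W_V$. Row $i$ is $v_ia^\T$ plus a constant, so its direction tends to $\pm\xi^\T$ whenever $v_i\ne0$.

\begin{proof}[Proof of Theorem \ref{thm:generic}]
When $T^*<\infty$, Proposition~\ref{prop:limit} gives
\[
a_i(Bc)_i/r^3\to\xi_i^2,\qquad a_ia_j(BB^\T)_{ij}/r^4\to\xi_i^2\xi_j^2 .
\]
So \eqref{eq:Ca} holds near $T^*$ if $\xi$ has no zero coordinate. Likewise, \eqref{eq:Cc} holds near $T^*$ if $\eta$ has no zero coordinate.

(i) By Theorem~\ref{thm:blow}, $T^*<\infty$ almost surely. The vector $\xi$ is a measurable function of the initial data, since $T^*$ is lower semicontinuous and $\xi=\lim_n u((1-1/n)T^*)$. For orthogonal $R$, the map $(a,B,c)\mapsto(Ra,RB,c)$ preserves both the dynamics and the Gaussian law, and it sends $\xi$ to $R\xi$. Hence $\xi$ is uniformly distributed on the unit sphere, and by symmetry so is $\eta$. Almost surely, neither has a zero coordinate. Both sign conditions then hold near $T^*$, and Theorem~\ref{thm:main} gives condensation.

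(ii) Sufficiency is Theorem~\ref{thm:main}. Conversely, suppose that $W_V$ condenses to $v$. Every $z_k$ is nonzero, so \eqref{eq:cos} gives $|a_k|\to\infty$ for every $k$. Since $a_k=r\xi_k+O(1)$, no $\xi_k$ vanishes, and \eqref{eq:Ca} holds near $T^*$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:qk}}
\begin{proof}
The stacked matrix $Z=\binom{W_Q}{W_K}$ solves $\dot Z=SZ$, where $S=\left(\begin{smallmatrix}0&F\\F^\T&0\end{smallmatrix}\right)$ is symmetric. By the singular value decomposition of $F$, the largest eigenvalue of $S$ is $\sigma$, and the columns of $2^{-1/2}\binom UV$ form an orthonormal basis of its eigenspace. Therefore $e^{-\sigma t}Z(t)\to\frac12\binom{UD}{VD}$. Since $\|UD\|=\|VD\|=\|D\|\ne0$, normalizing each block proves the theorem.
\end{proof}

\subsection{The Condensation Condition as Printed}\label{app:print}
Read literally, Assumption 1 of \cite{CL25} has $a_ia_j(B^\T B)_{ij}>0$ as the second inequality of \eqref{eq:Ca}. Under the Gaussian initialization of that paper, Theorem~\ref{thm:generic}(i) gives condensation almost surely for this reading too. The following example shows that, for this reading, ``almost surely'' cannot be improved to ``always''.

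Take $d=2$ and
\[
B(0)=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad c(0)=\begin{pmatrix}1\\1\end{pmatrix},\qquad a(0)=B(0)c(0)=\begin{pmatrix}3\\2\end{pmatrix}.
\]
We use the notation of Appendix~\ref{app:generic}. Since $E(0)>0$, we have $T^*<\infty$ and $\dot r=E/r>0$ throughout. By \eqref{eq:comparable}, $\xi$ has positive entries. Substitute $a=ru$ in $\ddot a=(r^2+\|c\|^2)a+Ma$ and take the inner product with $\dot u$. This gives
\[
\ddt\big(u^\T Mu-\|\dot u\|^2\big)=4(\dot r/r)\|\dot u\|^2 .
\]
Here $\dot u(0)=0$, and $u$ is not constant because $\ddot a(0)=(27,17)^\T$ is not parallel to $a(0)$. Hence $\xi^\T M\xi>u(0)^\T Mu(0)$, so $\xi\ne u(0)$. The angle between $\xi$ and $a(0)$ thus lies strictly between $0$ and $\pi/2$.

Choose an orthogonal $R$ such that $R\xi=(1,0)^\T$ and $Ra(0)$ has positive entries, and replace the solution by $(Ra,RB,c)$. At time zero, all entries of $a=Bc$, $c$, $B^\T a$ and $B^\T B$ are positive, so the printed condition holds. But now $\xi_2=0$, so $a_2$ is bounded by Proposition~\ref{prop:limit}. For any choice of $z_2\ne0$, equation \eqref{eq:cos} shows that $W_V$ does not condense to $v$.

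\end{document}
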